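# Reward-Free Exploration by a Counting Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-free reinforcement learning, an agent explores an unknown MDP without rewards and must afterwards plan near-optimally for every reward function. Jin, Krishnamurthy, Simchowitz and Yu (2020) proved that $\tilde O(H^5S^2A/\epsilon^2)$ episodes suffice, up to a lower-order term. We prove their theorem, with a better bound, in about a page. The only concentration result used is Hoeffding's inequality for independent samples.

The agent keeps an add-one estimate of the transitions, scaled down so that it leaks probability, and plays the policy that leaks the most. A comparison of two products shows that the leak soon becomes small, and the leak bounds the planning error. A different scaling gives the minimax rate $\tilde O(H^3S^2A/\epsilon^2)$.

## 1 Introduction

A reinforcement learning agent learns about a state only by reaching it, and it must plan its route with a model it is still learning. This circularity is most severe when the reward is announced after the data have been collected, since any reachable state may then turn out to matter.

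Jin et al. (2020) formalized this problem as *reward-free exploration*. Their main theorem concerns an MDP with $S$ states, $A$ actions and horizon $H$. It states that

$$c\left[\frac{H^5S^2A\iota}{\epsilon^2}+\frac{S^4AH^7\iota^3}{\epsilon}\right],\qquad \iota=\log\frac{SAH}{p\epsilon},$$

episodes suffice to find, with probability $1-p$, an $\epsilon$-optimal policy for every reward. In their proof and in later ones, much of the work goes into controlling how often the exploration policies visit each state of the true MDP. This suggests a question:

> **Can we bound the length of exploration without analyzing where the agent goes?**

**Our Contributions.** We show that we can, and obtain a short proof of the theorem at full strength (Theorem 3.1). The algorithm runs in polynomial time, has no lower-order term, and reduces $H^5$ to $H^4$ up to a logarithm. Section 4, which the main proof does not need, shows that the same argument reaches the optimal $H^3$.

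**Technical Novelty.** Our model is sub-stochastic, and the agent continues only while it can lose an $\eta$ fraction of the model's probability in one episode. All histories lasting $K$ episodes therefore have total model weight at most $e^{-\eta K}$. But the weight that the add-one rule gives to a history is an explicit ratio of factorials, and the true probability exceeds the model weight by at most $e^{O(\sqrt K)}$. Hence long histories are improbable. This argument uses no concentration inequality and does not require the model to be accurate.

**Related work.** Jin et al. (2020) build a policy cover by adapting the regret analysis of EULER (Zanette and Brunskill, 2019). They then separate significant from insignificant states and prove a uniform Bernstein bound. Li et al. (2024) and Ridel and Cohen (2026) obtain sharper rates by optimizing over occupancy measures.

The simplest earlier proof we know, and the closest to ours, is that of RF-UCRL (Kaufmann et al., 2021), which builds on Fiechter (1994). From these works we take the scheme of maximizing a recursive error bound and stopping when it is small. The induction in our Lemma 3.3 is likewise theirs, a form of the simulation lemma of Kearns and Singh (2002).

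The difference lies in the stopping time. Kaufmann et al. work on a time-uniform KL confidence event and transfer their error bound to the true MDP by a second recursion. They average it over occupancy measures, compare counts with pseudo-counts by a martingale inequality, sum over the pseudo-counts, and invert the resulting inequality. The comparison of products above replaces this chain, and only the estimate $\sum_{j\le n}j^{-1/2}\le2\sqrt n$ and Cauchy–Schwarz remain. Ménard et al. (2021) refine RF-UCRL to the rate $H^3$ by a variance analysis. Section 4 borrows their $1/n$ scale and their use of KL divergence.

The components of our model are old. Steering toward a fictitious absorbing state appears in R-max (Brafman and Tennenholtz, 2002) and the optimistic initial model of Szita and Lőrincz (2008). Chen and Zhang (2026) use a shrunken kernel for conservative policy evaluation. The factorial formula for Laplace's add-one rule is standard in universal coding (Cesa-Bianchi and Lugosi, 2006, Chapter 9). Foster et al. (2021) and Chen et al. (2022) connect such likelihood guarantees to exploration through decision-estimation coefficients. Martin et al. (2016) read missing mass as a probability of death, and show that a universal Bayesian agent's belief in its own death fades. Theorem 3.2 is a quantitative relative of that observation. We have not seen it used to bound the length of exploration.

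## 2 Preliminaries

We consider an episodic MDP with state set $\mathcal S$ of size $S$, action set $\mathcal A$ of size $A$, horizon $H$, and rewards $r_h(s,a)\in[0,1]$. The initial distribution and the step-dependent transitions are unknown. To treat them alike, we add a step $0$ with one state, one action and no reward.

A *row* is a triple $x=(h,s,a)$ with $0\le h<H$, and $P(\cdot\mid x)$ is the law of the next state. There are at most $SAH$ rows, and each episode uses exactly $H$ distinct rows. We write $Pf(x)=\sum_sP(s\mid x)f(s)$. Policies are deterministic and Markov unless stated otherwise, since backward induction always gives an optimal policy of this kind.

**Leaky models.** A *model* is an array $\hat P(s\mid x)\ge0$ whose *leak* $\kappa(x)=1-\sum_s\hat P(s\mid x)$ is nonnegative. We view it as an MDP in which the missing mass goes to an absorbing state with no reward.

For a policy $\pi$, let $V^\pi$ be its true value, $\hat V^\pi$ its value in the model, and $W^\pi$ its probability of absorption in the model. For $h<H$ and $x=(h,s,\pi_h(s))$,

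$$
\begin{aligned}
V_h^\pi(s)&=r_h(s,\pi_h(s))+PV^\pi_{h+1}(x),\\
\hat V_h^\pi(s)&=r_h(s,\pi_h(s))+\hat P\hat V^\pi_{h+1}(x),\\
W_h^\pi(s)&=\kappa(x)+\hat PW^\pi_{h+1}(x),
\end{aligned}\tag{1}
$$

with $V_H^\pi(s)=\hat V_H^\pi(s)=r_H(s,\pi_H(s))$ and $W_H^\pi=0$. At step $0$ we omit the state. The probability of avoiding absorption is

$$1-W_0^\pi=\sum_{s_1,\dots,s_H}\ \prod_{h=0}^{H-1}\hat P\big(s_{h+1}\mid h,s_h,\pi_h(s_h)\big).\tag{2}$$

**Reward-free Exploration.** The agent first plays episodes in which it observes states but no rewards. It then receives reward functions and, with no further interaction, must answer each with an *$\epsilon$-optimal* policy $\hat\pi$, meaning $V_0^{\hat\pi}\ge\max_\pi V_0^\pi-\epsilon$. We assume $\epsilon\le H$, since otherwise every policy qualifies.

## 3 Main Results

**Theorem 3.1.** *Let $\epsilon\in(0,H]$, $p\in(0,1)$ and $\iota=\log(SAH/(p\epsilon))$. There is a reward-free algorithm that, with probability at least $1-p$, returns an $\epsilon$-optimal policy for all reward functions simultaneously. For an absolute constant $c$, it never explores for more than*

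$$c\cdot\frac{H^5S^2A\iota}{\epsilon^2}\tag{3}$$

*episodes. The number of episodes is also at most $160H^4SA\,(4S+3\iota+3\log 4H)/\epsilon^2$.*

The success event does not depend on the reward, so it covers any number of adaptively chosen rewards. The statement therefore contains Theorem 3.1 of Jin et al. (2020).

**Algorithm overview.**

1. Build a leaky model from the transitions seen so far.
2. While some policy has a large absorption probability, play the policy with the largest one and update the model.
3. Given a reward, plan in the final model.

### 3.1 Exploration Phase

Set

$$\eta=\frac{\epsilon}{4H},\qquad M=4S+3\log\frac{SAH}{p\eta},\qquad b_j=\sqrt{\frac Mj},\qquad K=\left\lceil\frac{9H^2SAM}{\eta^2}\right\rceil.\tag{4}$$

Let $n(x,s)$ count the observed transitions from row $x$ to state $s$, and let $n(x)=\sum_sn(x,s)$. The model is

$$\hat P(s\mid x)=\frac{n(x,s)+1}{n(x)+1}\;e^{-b_{n(x)+1}}.\tag{5}$$

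To compute its leak, fix $x$ and write $n=n(x)$ and $D=(n+1)e^{b_{n+1}}$, so that $\hat P(s\mid x)=(n(x,s)+1)/D$. Since $e^b\ge1+b+b^2/2$ for $b\ge0$ and $M\ge4S$, we have $D\ge n+\sqrt{Mn}+2S$. Therefore

$$D\kappa(x)=D-n-S\ \ge\ \sqrt{Mn}+S.\tag{6}$$

In particular, (5) is a valid model.

> **Algorithm 1 (Exploration).** Start with all counts equal to zero. Repeat $K$ times:
>
> 1. Form $\hat P$ by (5). Find $\pi$ maximizing $W_0^\pi$, breaking ties by a fixed rule.
> 2. If $W_0^\pi\le\eta$, stop and return $\hat P$.
> 3. Otherwise play one episode with $\pi$ and update the counts.
>
> If all $K$ episodes are played, report failure.

By (1), step 1 is value iteration with reward $\kappa$, and it takes $O(S^2AH)$ operations.

**Theorem 3.2.** *Algorithm 1 reports failure with probability at most $p/2$.*

The proof is the counting argument described in the introduction, and is given in Appendix A.1.

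### 3.2 Planning Phase

Given a reward, the agent returns a policy $\hat\pi$ maximizing $\hat V_0^\pi$ in the returned model. By (6), the leak of a row is large enough to cover both its sampling error and the bias from adding one. This gives the following lemma, proved in Appendix A.2.

**Lemma 3.3.** *With probability at least $1-p/2$, every model formed by Algorithm 1 satisfies $|\hat V_0^\pi-V_0^\pi|\le2HW_0^\pi$ for all policies and all rewards.*

*Proof of Theorem 3.1.* With probability at least $1-p$, Algorithm 1 returns a model and the conclusion of Lemma 3.3 holds. Every policy then has $W_0^\pi\le\eta$, so its evaluation error is at most $2H\eta=\epsilon/2$. For every reward and every $\pi$,

$$V_0^\pi\le\hat V_0^\pi+\epsilon/2\le\hat V_0^{\hat\pi}+\epsilon/2\le V_0^{\hat\pi}+\epsilon.$$

The number of episodes is at most $K\le160H^4SAM/\epsilon^2$, where $M=4S+3\iota+3\log4H$. If $A=1$, there is only one policy and we skip exploration. Otherwise $\iota\ge\log2$, so $M\le23SH\iota$, which gives (3). ∎

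### 3.3 Approximate MDP Solvers

A stochastic Markov policy is a mixture of deterministic ones, obtained by drawing all its actions in advance. The evaluation bound $\epsilon/2$ therefore holds for stochastic policies too. Any solver that is $\epsilon'$-optimal in the model, such as natural policy gradient, gives an $(\epsilon+\epsilon')$-optimal policy in the true MDP.

## 4 Matching the Lower Bound

For step-dependent transitions, Ridel and Cohen (2026) prove a lower bound of $\Omega(H^3S^2A/\epsilon^2)$ episodes under mild conditions on the parameters. Ménard et al. (2021) attain this rate up to logarithms. So does Algorithm 1, if frequently visited rows leak less.

**Theorem 4.1.** *Keep $\eta=\epsilon/(4H)$, let $T=SAH/(p\eta)$, and run Algorithm 1 with*

$$M=40S\log T,\qquad b_j=\min\left\{\sqrt{\frac Mj},\ \frac{M}{\eta j}\right\},\qquad K=\left\lceil\frac{4SAHM(3+\log2H)}{\eta^2}\right\rceil.$$

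*With probability at least $1-p$, it returns a model whose optimal policies are $\epsilon$-optimal for all rewards. The number of episodes is $O\big(H^3S^2A\log(2H)\log(T)/\epsilon^2\big)$.*

The counting argument is unchanged, and the planning step compares exponential moments instead of means. The proof is in Appendix B.

## 5 Conclusion

The theorem of Jin et al. (2020) follows from two properties of a leaky add-one model: it predicts too well to keep leaking, and its leak dominates its error. Their algorithm also produces an i.i.d. dataset with a coverage guarantee. That separate result is not needed for the main theorem, and we do not reprove it.

The stopping argument needs only a lower bound on the likelihood of a sequential predictor. It would be interesting to know which model classes beyond the tabular one admit such a predictor whose leak also bounds its error.

## A Proofs for Main Results

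### A.1 Exploration Phase

*Proof of Theorem 3.2.* The algorithm is deterministic given the states it observes. Call a list $z$ of $k$ trajectories in $\mathcal S^H$ a *$k$-record* if the algorithm, when fed these trajectories, plays all $k$ episodes. A record determines the model and policy of each episode, and hence the row of each transition.

Let $\mu(z)$ be the product of $P(s\mid x)$ over the transitions of $z$. Let $q(z)$ be the corresponding product of $\hat P(s\mid x)$, with each factor taken from the model in force during its episode. The failure probability is the sum of $\mu(z)$ over all $K$-records.

*The total model weight is small.* A $k$-record consists of a $(k-1)$-record after which $W_0^\pi>\eta$, followed by an arbitrary trajectory. By (2), summing over that trajectory multiplies $q$ by $1-W_0^\pi\le e^{-\eta}$. By induction,

$$\sum_{K\text{-records }z}q(z)\le e^{-\eta K}.\tag{7}$$

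*Each record has large model weight.* Fix a $K$-record and a row $x$ with final counts $n=n(x)$ and $n_s=n(x,s)$. No episode uses $x$ twice. So in (5), the denominator runs through $1,\dots,n$ over the successive uses of $x$, and the numerator runs through $1,\dots,n_s$ over the uses that lead to $s$. The row therefore contributes

$$\frac{\prod_sn_s!}{n!}\,e^{-(b_1+\dots+b_n)}\ \text{ to }q(z),\qquad\text{and}\qquad\prod_sP(s\mid x)^{n_s}\le\frac{\prod_sn_s!}{n!}\ \text{ to }\mu(z).$$

The inequality holds because a multinomial probability is at most one. Multiplying over rows gives

$$\mu(z)\le e^{B(z)}q(z),\qquad B(z)=\sum_x\sum_{j=1}^{n(x)}b_j.\tag{8}$$

There are at most $SAH$ rows, and their counts sum to $HK$. By Cauchy–Schwarz and the choice of $K$,

$$B(z)\le2\sum_x\sqrt{Mn(x)}\le2H\sqrt{SAMK}\le\tfrac23\eta K.$$

By (7) and (8), the failure probability is at most $e^{-\eta K/3}\le e^{-M}\le p/2$. ∎

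### A.2 Planning Phase

We use Hoeffding's inequality (1963): a sum of $n$ independent $[0,1]$-valued variables exceeds its mean by more than $t\ge0$ with probability at most $e^{-2t^2/n}$.

*Proof of Lemma 3.3.* For each row $x$, draw $K$ independent samples from $P(\cdot\mid x)$ in advance, and reveal the $j$-th at the $j$-th use of $x$. This does not change the law of the interaction.

Apply Hoeffding's inequality with $t=\sqrt{Mn}$ to the first $n$ samples of each row, for every $1\le n\le K$ and every $f:\mathcal S\to\{0,1\}$. Since $K\le10H^2SAM/\eta^2$ and $M\le e^M$, the total failure probability is at most

$$SAH\cdot K\cdot2^Se^{-2M}\le10S^2A^2H^3\eta^{-2}\,2^Se^{-M}\le10\,(2e^{-4})^S\,p\le p/2.$$

Outside this event, at all times and for all rows,

$$\sum_sn(x,s)f(s)\le n(x)\,Pf(x)+\sqrt{Mn(x)}.\tag{9}$$

This is trivial when $n(x)=0$, and it extends to every $f:\mathcal S\to[0,1]$ by taking convex combinations.

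Fix a row and drop it from the notation. By (9), (6) and $n\le D$,

$$D\,\hat Pf\le n\,Pf+\sqrt{Mn}+S\le D\,(Pf+\kappa).$$

Thus $\hat Pf\le Pf+\kappa$. Applying this to $1-f$ and using $\hat P1=1-\kappa$ gives $\hat Pf\ge Pf-2\kappa$. Hence $|(\hat P-P)f|\le2\kappa$ for all $f:\mathcal S\to[0,1]$.

Now fix any policy and reward. We show $|\hat V_h^\pi-V_h^\pi|\le2HW_h^\pi$ by backward induction. Both sides vanish at $h=H$. For $h<H$, (1) and $0\le V_{h+1}^\pi\le H$ give

$$|\hat V_h^\pi-V_h^\pi|\le|(\hat P-P)V_{h+1}^\pi|+\hat P\,|\hat V_{h+1}^\pi-V_{h+1}^\pi|\le2H\kappa+2H\hat PW_{h+1}^\pi=2HW_h^\pi.\qquad∎$$

## B Proof of Theorem 4.1

We use the following textbook facts. Let $\bar P$ be the empirical distribution of $n$ independent samples from a distribution $P$ on $\mathcal S$, let $\mathrm{KL}=\mathrm{KL}(\bar P\|P)$, and let $f:\mathcal S\to[0,1]$.

- *Method of types* (Cover and Thomas, 2006, Theorem 11.2.1): $\Pr[n\,\mathrm{KL}>t]\le(n+1)^Se^{-t}$.
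- *Pinsker's inequality:* $\bar Pf\le Pf+\sqrt{\mathrm{KL}/2}$.
- *Gibbs' variational inequality:* $\eta\bar Pf\le\log Pe^{\eta f}+\mathrm{KL}$.
- *Hoeffding's lemma:* $\log\mathbb Ee^{\lambda G}\le\lambda\mathbb EG+\lambda^2/8$ for $G\in[0,1]$ and real $\lambda$.

**The leak.** Define $n$ and $D$ as in Section 3.1. If $b_{n+1}=\sqrt{M/(n+1)}$, then (6) holds as before. Otherwise $e^b\ge1+b$ gives $D\ge n+M/\eta$. Since $M\ge4S$, in both cases

$$D\kappa\ge S+\min\{\sqrt{Mn},\ M/(2\eta)\}.\tag{10}$$

In particular, the model is valid.

**Exploration.** The derivations of (7) and (8) do not depend on the choice of $b_j$. Let $J=M/\eta^2\ge1$. For $j>2HJ$ we have $b_j\le\eta/(2H)$, while

$$\sum_{j\le2HJ}b_j\le2\sqrt{MJ}+\frac M\eta\sum_{J<j\le2HJ}\frac1j\le\frac M\eta(3+\log2H).$$

Therefore

$$B(z)\le SAH\,\frac M\eta(3+\log2H)+HK\cdot\frac\eta{2H}\le\tfrac34\eta K.$$

The algorithm fails with probability at most $e^{-\eta K/4}\le e^{-M}\le p/2$.

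**Concentration.** We have $T\ge4$ and $K+1\le640T^3+2\le T^8$. Draw the samples in advance as in Appendix A.2. By the method of types, $n\,\mathrm{KL}\le M/2$ holds for all rows and all $1\le n\le K$, except with probability

$$SAH\,(K+1)^{2S}\,T^{-20S}\le SAH/T\le p/2.$$

Assume that it holds, and write $L_\lambda f=\lambda^{-1}\log Pe^{\lambda f}$. For $f:\mathcal S\to[0,1]$, Jensen's inequality gives $0\le Pf\le L_\eta f$. The inequalities of Pinsker and Gibbs then yield

$$\sum_sn(x,s)f(s)\le nL_\eta f+\min\{\sqrt{Mn},\ M/(2\eta)\}.$$

By (10), $D\hat Pf\le D(L_\eta f+\kappa)$. Applying this also to $1-f$, for which $L_\eta(1-f)=1-L_{-\eta}f$, we obtain

$$L_{-\eta}f-2\kappa\le\hat Pf\le L_\eta f+\kappa.\tag{11}$$

**Planning.** Fix a policy and a reward. Divide the reward by $H$, so that the total reward $G_h$ from step $h$ onward lies in $[0,1]$. For the true MDP started from $s$ at step $h$, define

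$$U_h^\pm(s)=\pm\eta^{-1}\log\mathbb E_\pi\,e^{\pm\eta G_h}\in[0,1].$$

These functions satisfy $U_H^\pm=\hat V_H^\pi$ and $U_h^\pm=r_h+L_{\pm\eta}U_{h+1}^\pm$. We claim that

$$U_h^--2W_h^\pi\le\hat V_h^\pi\le U_h^++W_h^\pi.$$

This holds at $h=H$. If it holds at $h+1$, then (1) and (11) give

$$
\begin{aligned}
\hat V_h^\pi&\le r_h+\hat PU_{h+1}^++\hat PW_{h+1}^\pi\le U_h^++W_h^\pi,\\
\hat V_h^\pi&\ge r_h+\hat PU_{h+1}^--2\hat PW_{h+1}^\pi\ge U_h^--2W_h^\pi.
\end{aligned}
$$

By Hoeffding's lemma, $U_0^+\le V_0^\pi+\eta/8$ and $U_0^-\ge V_0^\pi-\eta/8$. The returned model has $W_0^\pi\le\eta$ for every $\pi$, so

$$-\tfrac{17}8\eta\le\hat V_0^\pi-V_0^\pi\le\tfrac98\eta$$

for all policies and rewards. Undoing the scaling, a policy that is optimal in the model loses at most $\tfrac{26}8\eta H<\epsilon$ in the true MDP. ∎
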